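\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\dx}{d_{\mathcal X}}
\newcommand{\du}{d_{\mathcal U}}
\newcommand{\vol}{\operatorname{vol}}

\title{Sharp Consistency Thresholds for Batch Off-Policy Search with Artificial Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the model-free Monte Carlo (MFMC) estimator can be optimized over a class of policies. This estimator stitches nearest neighbors from a batch of $n$ transitions, without replacement, into $p$ artificial trajectories. For Lipschitz systems and policies of H\"older smoothness $s$, we prove that the search is consistent if and only if $p$ lies between two explicit powers of $n$. Too few trajectories cause overfitting, and so can too many. The admissible window is empty unless $s$ exceeds a critical value close to the square root of the state dimension. For finitely parameterized policies, a suitable $p$ gives the minimax rate. With $p$ proportional to $\log n$, the search instead solves a risk-seeking control problem, which we identify exactly. Finally, exchanging the two loops of MFMC restores consistency over all Lipschitz policies.
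\end{abstract}

\section{Introduction}

This paper concerns batch mode reinforcement learning (RL) with continuous states and actions. A fixed sample of $n$ one-step transitions is all that is known about a stochastic system, and one wants a policy of low discounted cost.

The MFMC estimator of Fonteneau, Murphy, Wehenkel and Ernst \cite{F10,F13} uses this sample as a simulator. It rolls out a policy $p$ times, answering each state-action pair with the nearest transition not yet used. For one fixed policy, it is consistent whenever $p\to\infty$ and $p/n\to0$. Fonteneau and Prashanth \cite{FP} proposed to minimize the MFMC estimate over a class of policies, which gives a control method with no approximation of value functions. They could analyze it only by assuming that the estimation error is negligible for the search, and they asked when this is so.

Bounds for a fixed policy do not settle the matter, because the search chooses its policies by looking at the batch. The usual passage to a uniform bound through a net also fails. An arbitrarily small change of policy can change one nearest neighbor. This changes the rest of that trajectory and the transitions left for all later ones.

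We characterize when the error is negligible as the batch grows. Let $\dx$ and $\du$ be the state and action dimensions, and let $d=\dx+\du$. For policies of smoothness $1<s<\dx$, minimizing the MFMC estimate is consistent over Lipschitz systems if and only if
\[
n^{\frac{\dx}{sd}}\ \ll\ p\ \ll\ n^{\frac{\dx(s-1)}{\dx(d-1)-s\du}} .
\]
The two thresholds have different causes. Below the first, a policy can choose \emph{which} transitions are used. Above the second, it can choose \emph{when} they are used, and move costly ones to more heavily discounted steps. The thresholds cross at a smoothness close to $\sqrt{\dx}$, below which no choice of $p$ works.

For finitely parameterized policies, we show that MFMC search attains the minimax rate $(\log n/n)^{1/(d+2)}$. We also find its exact limit when $p$ is of order $\log n$, the choice made in \cite{FP}. That limit can be the worst policy in the class. To the best of our knowledge, these are the first necessary and sufficient conditions for policy search with artificial trajectories.

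\section{Related work}

Our results connect trajectory synthesis with uniform convergence in RL.

The bias and variance of MFMC for a fixed policy were bounded in \cite{F10,F13}, and the discounted case was treated in \cite{FP}. Joseph, Velez and Roy \cite{JVR} use MFMC with Rademacher penalties to select among policy classes. Giegrich, Oomen and Reisinger \cite{GOR} prove consistency, for a fixed policy and episodic data, of a variant that samples with replacement. Mandel et al.\ \cite{Mandel} replay transitions without replacement in finite state spaces, where matches are exact. Kernel-based RL \cite{OS} also works with neighboring transitions, but averages them and applies dynamic programming.

Uniform guarantees over policies are known with a true simulator \cite{KMN,NJ}, with importance sampling \cite{PM}, and with tabular models \cite{YBW}. With a true simulator and common random numbers, any $p\to\infty$ suffices for every class considered here, by compactness. Theorem \ref{thm:main} shows that artificial trajectories behave quite differently.

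Our upper bounds use an Occam's razor argument \cite{BEHW}. The new ingredient is a first moment bound over all nearly greedy runs (Lemma \ref{lem:occam}), which removes any need for the algorithm to be stable. Theorem \ref{thm:rem} follows the pattern of Derrida's random energy model \cite{Derrida}.

\section{The Setting}

Let $\X=[0,1]^{\dx}$, $\U=[0,1]^{\du}$ and $\Z=\X\times\U$. All three carry the $\ell_1$ norm $|\cdot|$, and $B(q,r)$ denotes a ball. A \emph{system} consists of an initial state $x_0$, dynamics $x_{t+1}=f(x_t,u_t,w_t)$, costs $c(x_t,u_t,w_t)\in[0,1]$, and a law $p_{\mathcal W}$ on a Borel space for the i.i.d.\ disturbances $w_t$. The batch consists of the pairs $z^l=(x^l,u^l)$, the costs $c^l=c(z^l,w^l)$ and the successors $y^l=f(z^l,w^l)$, for $l=1,\dots,n$.

\begin{description}
\item[(A1)] For every $w$, the maps $f(\cdot,w)$ and $c(\cdot,w)$ are $L$-Lipschitz on $\Z$. We write $\mathcal S_L$ for the set of such systems.
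\item[(A2)] The \emph{design} $z^1,\dots,z^n$ is i.i.d.\ from a law $\nu$ whose density on $\Z$ is bounded above and away from zero. The $w^l$ are i.i.d.\ from $p_{\mathcal W}$ and independent of the design.
\end{description}

Fix a discount $\gamma\in(0,1)$ and a truncation horizon $T\ge3$. For a policy $\mu:\X\to\U$ and disturbances $\omega=(w_0,\dots,w_{T-1})$, set
\[
R^\mu(\omega)=\sum_{t<T}\gamma^tc(x_t,\mu(x_t),w_t),\qquad J^\mu=\E R^\mu .
\]
The infinite horizon cost differs from $J^\mu$ by at most $\gamma^T/(1-\gamma)$.

For $s\ge1$ and a fixed $M\ge1$, let $\Pi_s$ be the set of policies of H\"older norm at most $M$. This means that the partial derivatives of each coordinate, up to order $k=\lceil s\rceil-1$, are bounded by $M$, and that those of order $k$ are $(s-k)$-H\"older with constant $M$.

Throughout, $p=p_n=o(n)$, $n$ is large, and
\[
m=pT,\qquad h=n^{-1/d},\qquad r=(p/n)^{1/d}.
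\]
Constants $C$ may depend on the fixed quantities above, but not on $n$, $p$ or the system.

\section{MFMC Policy Search}

\begin{definition}[MFMC \cite{F10,FP}]
All transitions start unused. For $i=1,\dots,p$, set $x\leftarrow x_0$ and do the following for $t=0,\dots,T-1$:
\begin{enumerate}
\item let $l^i_t$ be the unused index minimizing $|z^l-(x,\mu(x))|$, with ties going to the lowest index;
\item mark $l^i_t$ as used and set $x\leftarrow y^{l^i_t}$.
\end{enumerate}
The estimate is $\hat J^\mu=p^{-1}\sum_{i}\sum_{t}\gamma^tc^{l^i_t}$.
\end{definition}

We call this the \emph{run} of $\mu$ and number its steps $j=1,\dots,m$ in order of execution. Step $j$ has a state $\bar x_j$, a request $q_j=(\bar x_j,\mu(\bar x_j))$, a selected index $l_j$ and a radius $r_j=|z^{l_j}-q_j|$. Trajectory $i$ has disturbances $\Omega^i=(w^{l^i_t})_{t<T}$.

MFMC search over a class $\Pi$ returns a minimizer $\hat\mu$ of $\hat J^\mu$. One exists because $\hat J$ takes finitely many values, and our results hold for every measurable choice. We study
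\[
\mathrm{Err}_n(\Pi)=\sup_{\mathcal S_L}\E\sup_{\mu\in\Pi}|\hat J^\mu-J^\mu|,\qquad
\mathrm{Reg}_n(\Pi)=\sup_{\mathcal S_L}\E\Big[J^{\hat\mu}-\inf_{\mu\in\Pi}J^\mu\Big].
\]
Note that $\mathrm{Reg}_n\le2\,\mathrm{Err}_n$. The search is \emph{consistent} if $\mathrm{Reg}_n\to0$ for every $L$.

\section{Main Results}

\subsection{Analysis for smooth policies}

\begin{theorem}\label{thm:main}
Let $s\ge1$, and put
\[
H=n^{\dx/(sd)},\qquad \Phi=(p/n)^{(s-1)/d}\,p^{(1-s/\dx)_+}.
\]
Under (A1)--(A2), the following are equivalent:
\begin{enumerate}
\item[(a)] $\mathrm{Err}_n(\Pi_s)\to0$ for every $L$;
\item[(b)] MFMC search over $\Pi_s$ is consistent;
\item[(c)] $H/p\to0$ and $\Phi\to0$.
\end{enumerate}
Moreover, for some $\beta=\beta(s,\dx,\du)>0$,
\begin{equation}\label{eq:rate}
\mathrm{Err}_n(\Pi_s)\le C\big(r+(H/p)^\beta+\Phi^\beta\big).
\end{equation}
\end{theorem}

Solving (c) for $p$ gives the complete picture.

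\begin{corollary}\label{cor}
Let $s_c\in[\sqrt{\dx},\sqrt{\dx}+1)$ be the positive root of $ds^2-\dx s-\dx(d-1)$.
\begin{enumerate}
\item[(i)] If $s\le s_c$, no sequence $p$ makes the search over $\Pi_s$ consistent.
\item[(ii)] If $s_c<s<\dx$, it is consistent exactly when $H\ll p\ll n^{\dx(s-1)/(\dx(d-1)-s\du)}$.
\item[(iii)] If $s\ge\dx$ and $s>1$, it is consistent exactly when $p\gg H$.
\end{enumerate}
\end{corollary}

\begin{remark}
The number $H$ is the order of the entropy of $\Pi_s$ at the spacing $h$ of the design. To interpret $\Phi$, suppose that the visited states fill a cube of side $r$. They are then about $rp^{-1/\dx}$ apart, so a policy can move their actions independently by about $(rp^{-1/\dx})^s$. The distances to successive neighbors differ by about $r/p$. For $s\le\dx$, the ratio of these two lengths is $\Phi$.
\end{remark}

\subsection{Analysis for parameterized policies}

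Let $\Pi=\{\mu^\theta:\theta\in[0,1]^N\}$, and write $J^\theta,\hat J^\theta,R^\theta,\hat\theta$ accordingly.
\begin{description}
\item[(A3)] $|\mu^\theta(x)-\mu^{\theta'}(x')|\le M(\|\theta-\theta'\|_\infty+|x-x'|)$.
\end{description}

\begin{theorem}\label{thm:par}
Under (A1)--(A3),
\[
\mathrm{Err}_n(\Pi)\le C\Big(r+\sqrt{N\log n/p}\Big).
\]
For fixed $N$ and $p\asymp n^{2/(d+2)}(\log n)^{d/(d+2)}$, the regret is therefore $O((\log n/n)^{1/(d+2)})$. For $L\ge1$, no method improves this order, even over the class of constant policies.
\end{theorem}

\begin{remark}
This bound applies at all iterates of any search procedure simultaneously. In particular, with perturbation size $\delta$, each coordinate of every SPSA difference quotient in \cite{FP} is within $\sup_\theta|\hat J^\theta-J^\theta|/\delta$ of the quotient computed from $J$, provided the perturbed parameters stay in the class.
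\end{remark}

For $p$ of order $\log n$, we need distinct parameters to give distinct actions.
\begin{description}
\item[(A4)] There is a continuous $\phi\ge0$ with $|\mu^\theta(x)-\mu^{\theta'}(x)|\ge\phi(x)\|\theta-\theta'\|_\infty$. Under every $\mu^\theta$, almost surely $\phi(x_t)>0$ for all $t<T$.
\end{description}
This forces $N\le\du$. Define the \emph{optimistic cost}
\[
J^\theta_\kappa=\inf\big\{\E_QR^\theta:\ \mathrm{KL}(Q\,\|\,p_{\mathcal W}^{\otimes T})\le\kappa\big\}.
\]

\begin{theorem}\label{thm:rem}
Fix a system and a class satisfying (A1)--(A4). Let $p/\log n\to a\in(0,\infty)$ and $\kappa=N/(ad)$. Then both $\min_\theta\hat J^\theta$ and $J^{\hat\theta}_\kappa$ converge in probability to $\min_\theta J^\theta_\kappa$.
\end{theorem}

\subsection{Exchanging the two loops}

\emph{Breadth-first} MFMC performs time $0$ of all $p$ trajectories, then time $1$ of all of them, and so on. It is otherwise unchanged.

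\begin{theorem}\label{thm:bfs}
Under (A1)--(A2), breadth-first MFMC satisfies $\mathrm{Err}_n(\Pi_1)\to0$ if $p\ge n^{\dx/d}\log n$. Its search over $\Pi_1$ is inconsistent if $p=o(n^{\dx/d}/(\log n)^{\dx})$.
\end{theorem}

By Corollary \ref{cor}, the original order fails on $\Pi_1$ for every $p$ and in every dimension.

\section{Numerical Illustration}

The table evaluates Corollary \ref{cor}. It lists the exponents $a$ for which $p\asymp n^a$ gives a consistent search.
\[
\begin{array}{c|c|ccc}
(\dx,\du)&s_c&s=2&s=3&s=4\\\hline
(1,1)&1&(1/4,\,1)&(1/6,\,1)&(1/8,\,1)\\
(2,1)&1.54&(1/3,\,1)&(2/9,\,1)&(1/6,\,1)\\
(4,1)&2.23&\text{none}&(4/15,\,8/13)&(1/5,\,1)\\
(12,4)&3.75&\text{none}&\text{none}&(3/16,\,9/41)
\end{array}
\]

For Theorem \ref{thm:rem}, take $\dx=\du=N=1$ and $p=\lceil\log(n/T)\rceil$, as in \cite{FP}. Then $\kappa=1/2$. Let $\mu^\theta\equiv\theta$ and $c=\frac12+u(w+\varepsilon)/4$, with $w$ uniform on $\{\pm1\}$. The cost $J^\theta$ increases in $\theta$. For small $\varepsilon>0$, the optimistic cost decreases in $\theta$. So $\hat\theta$ converges to $1$, the worst policy.

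\section{Extension to Risk-Sensitive Criteria}

The proofs of \eqref{eq:rate} and of the upper bound in Theorem \ref{thm:par} use only that $R^\mu$ is bounded and satisfies Lemma \ref{lem:basic}(i). They therefore apply to any fixed Lipschitz function of the return, such as its square. Hence the empirical variance used for risk-constrained search in \cite{FP} is uniformly consistent under the same conditions.

\section{Conclusions}

We found exactly how many artificial trajectories make MFMC search consistent over smooth policies, and showed that for rougher policies the order of stitching decides the outcome. The negative results concern global minimization of the estimate, and need not describe a local method that is stopped early. Theorem \ref{thm:main} is a worst-case statement over $\mathcal S_L$. Its second threshold is shown to be necessary using the $\ell_1$ geometry and systems that depend on $n$. The corresponding threshold for the Euclidean norm remains open, as does the case of dependent batches.

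\appendix
\section*{Appendix}

\section{Uniform accuracy of the MFMC estimator}

We begin with three lemmas. The first is standard, and its parts (i) and (iii) are essentially from \cite{F10}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $\mu,\mu'$ have Lipschitz constant at most $C$. The states and the return of trajectory $i$ in the run of $\mu$ are within $C(\max_jr_j+\|\mu-\mu'\|_\infty)$ of those of the true trajectory of $\mu'$ driven by $\Omega^i$. Also, $|R^\mu-R^{\mu'}|\le C\|\mu-\mu'\|_\infty$.
\item[(ii)] With probability at least $1-1/n$, all runs of all policies have $\max_jr_j\le\alpha:=C((p+\log n)/n)^{1/d}$. With probability $1-e^{-\Omega(\log^2n)}$, every ball of radius $h\log n$ centered in $\Z$ contains $\Omega(\log^2n)$ design points.
\item[(iii)] For a fixed policy, given the design, $w^{l_1},\dots,w^{l_m}$ are i.i.d.\ from $p_{\mathcal W}$.
\end{enumerate}
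\end{lemma}

\begin{proof}
(i) Let $\Delta_t$ be the distance between the two states at time $t$, so $\Delta_0=0$. The selected pair is within $\max_jr_j+\|\mu-\mu'\|_\infty+C\Delta_t$ of the true state-action pair. By (A1), $L$ times this quantity bounds both $\Delta_{t+1}$ and the difference in costs. Iterate $T$ times. The last claim is the same computation with zero radii.

(ii) Apply Chernoff's bound to the cells of a grid whose mesh is a small multiple of the radius. A ball containing $m$ design points always contains an unused one.

(iii) Each index is chosen from the design and the previously selected disturbances, and no index is repeated.
\end{proof}

A \emph{guide} is a measurable rule that produces a point $\tilde q_j\in\Z$ from $(z^{l_k},w^{l_k})_{k<j}$, for $j=1,\dots,m$. Given a guide, a tolerance $\delta$ and \emph{any} distinct indices $l_1,\dots,l_m$, define
\[
D_j=\Big\{z\in\Z:\ \nu\big(B(\tilde q_j,|z-\tilde q_j|)\big)<\nu\big(B(\tilde q_j,|z^{l_j}-\tilde q_j|)\big)-\delta/n\Big\}.
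\]
Thus $D_j$ is the ball around $\tilde q_j$ that reaches the selected point, shrunk by mass $\delta/n$. Put $W_j=D_1\cup\dots\cup D_j$ and $\Lambda=n\nu(W_m)$. Call the sequence \emph{$\delta$-greedy} if $\nu(W_m)\le1/2$ and no $D_j$ contains a point $z^l$ with $l\notin\{l_1,\dots,l_{j-1}\}$.

\begin{lemma}[Nearly greedy runs]\label{lem:occam}
Let $1/n\le\delta\le1/8$ and $m\le n/2$. For $g$ in a countable set, fix a guide, a weight $\pi_g>0$ and a function $F_g>0$ of $m$ disturbances. Suppose that $\sum_g\pi_g\le1$ and $\int F_g\,dp_{\mathcal W}^{\otimes m}\le1$. With probability at least $1-\eta$, every $g$ and every sequence that is $\delta$-greedy for its guide satisfy
\[
\log F_g(w^{l_1},\dots,w^{l_m})+\delta\Lambda\le10\delta m+\log\frac1{\pi_g\eta}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality for the $\pi$-weighted sum, it suffices to show for one $g$ that
\begin{equation}\label{eq:first}
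\E\sum_{\delta\text{-greedy sequences}}F_g\,e^{\delta\Lambda}\le e^{10\delta m}.
\end{equation}
There are $\prod_jk_j$ sequences, where $k_j=n-j+1$, and by symmetry they contribute equally. Put $v_j=1-\nu(W_j)$, with $v_0=1$. The sequence $1,\dots,m$ is $\delta$-greedy when $v_m\ge1/2$, each $z^j$ lies outside $W_{j-1}$, and the other $n-m$ points lie outside $W_m$. The last event has conditional probability
\[
v_m^{n-m}=\prod_{j=1}^m\frac1{v_{j-1}}\Big(\frac{v_j}{v_{j-1}}\Big)^{k_j-1}.
\]
So the left side of \eqref{eq:first} is at most the integral of $F_g\prod_jA_j$ over $(z^j,w^j)_{j\le m}$, where
\[
A_j=\frac{\mathbf 1\{z^j\notin W_{j-1},\ v_{j-1}\ge1/2\}}{v_{j-1}}\;k_j\Big(\frac{v_j}{v_{j-1}}\Big)^{k_j-1}e^{\delta n(v_{j-1}-v_j)}.
\]

Fix all the disturbances and $z^1,\dots,z^{j-1}$, with $v_{j-1}\ge1/2$. Draw $z^j$ from $\nu$ conditioned outside $W_{j-1}$. Spheres are $\nu$-null, so
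\[
G=\nu\big(B(\tilde q_j,|z^j-\tilde q_j|)\setminus W_{j-1}\big)/v_{j-1}
\]
is uniform on $[0,1]$. By the definition of $D_j$, the number $G'=1-v_j/v_{j-1}$ is at least $G-2\delta/n$. Since $\delta n\ge1$,
\[
(1-G')^{k_j-1}e^{\delta nG'}\le e^{-(k_j-2\delta n)G'}\le e^{2\delta}e^{-(k_j-2\delta n)G}.
\]
Using $k_j\ge n/2$, we obtain
\[
\int A_j\,\nu(dz^j)\le\frac{e^{2\delta}k_j}{k_j-2\delta n}\le\frac{e^{2\delta}}{1-4\delta}\le e^{10\delta}.
\]
Integrating out $z^m,\dots,z^1$ in this order, and then the disturbances, gives \eqref{eq:first}.
\end{proof}

For $\ell\ge h$, let $e(\ell)=\delta/(C_0n\ell^{d-1})$, where $C_0\ge1$ is a large constant. This function decreases, and $e(\ell)\le h/8$.

\begin{lemma}[Required precision]\label{lem:prec}
Consider the run of a $C$-Lipschitz policy with $\max_jr_j\le\alpha$. Suppose that a guide satisfies $|\tilde q_j-q_j|\le e(\ell_j)$ along this run, for some $\ell_j\ge\max(h,r_j)$. Then the run is $\delta$-greedy for that guide.
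\end{lemma}

\begin{proof}
Write $e=e(\ell_j)$. The shell around $\tilde q_j$ between radii $(r_j-e)_+$ and $r_j+e$ has mass at most $C\ell_j^{d-1}e\le\delta/n$. Also $|z^{l_j}-\tilde q_j|\le r_j+e$. Hence every point of $D_j$ is closer than $r_j-e$ to $\tilde q_j$, and so closer than $r_j$ to $q_j$. A design point there was used before step $j$. Finally, $W_m$ lies within $\alpha=o(1)$ of the graph of the policy, so $\nu(W_m)\le C\alpha^{\du}\le1/2$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}

We prove \eqref{eq:rate}, which gives (c)$\Rightarrow$(a)$\Rightarrow$(b). The idea is to describe a policy finely only near steps with a large radius. The term $\delta\Lambda$ in Lemma \ref{lem:occam} will pay for these descriptions.

For a large constant $C_1$, put
\[
\delta=(H/p)^{s/(s+d\dx)}+C_1\Phi^{\dx/(s+\dx)}.
\]
We show that $\mathrm{Err}_n\le C(r+\sqrt\delta)$. We may assume $\delta\le1/8$. Then $s>1$, since $\Phi\ge1$ when $s=1$. Also $p\ge H$, so $\alpha\le Cr$ and $\delta\ge H/p\ge1/n$. We work on the first event of Lemma \ref{lem:basic}(ii).

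\paragraph{Nets.}
A ball of radius $A$ in $C^s([0,1]^{\dx})$ has an $\epsilon$-net, in the supremum norm, of log-cardinality at most $C(A/\epsilon)^{\dx/s}$ \cite{KT}. We take all nets inside the set being covered.

Let $K=C_1/\delta$, and let $\ell_0\in[Kh,2Kh)$ be a power of two. Take an $e(\ell_0)$-net $\mathcal N_0$ of $\Pi_s$. Since $e(\ell_0)\asymp\delta^dh$,
\begin{equation}\label{eq:global}
\log|\mathcal N_0|\le C\delta^{-d\dx/s}H\le C\delta p.
\end{equation}

The \emph{levels} are the powers of two in $(\ell_0,2\alpha]$. For a level $\ell$, put $k_\ell=n\ell^d$. For each $\mu_0\in\mathcal N_0$ and each dyadic cube $Q\subset\X$ of side $\ell$, take an $e(\ell)$-net of
\[
\{\mu|_Q:\ \mu\in\Pi_s,\ \|\mu-\mu_0\|_\infty\le h\}.
\]
On $Q$, write $\mu-\mu_0$ as a Taylor polynomial plus a remainder. Rescaled to the unit cube, the remainder has H\"older norm at most $C\ell^s$. The polynomial lies in a space of bounded dimension and has supremum norm at most $h+C\ell^s$. We have $h/e(\ell)\le C_0k_\ell/\delta$ and $\ell^s/e(\ell)=C_0k_\ell\ell^{s-1}/\delta$. Allowing repetitions, we can thus give all these nets a common size $N_\ell$, with
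\begin{equation}\label{eq:local}
\log N_\ell\le C\log(k_\ell/\delta)+C(k_\ell\ell^{s-1}/\delta)^{\dx/s}.
\end{equation}

\paragraph{Guides.}
A code $g$ consists of $\mu_0\in\mathcal N_0$, a number $\lambda\in\{\pm\sqrt\delta\}$ and $m$ symbols. Each symbol is a blank or a pair $(\ell,v)$, with $\ell$ a level and $1\le v\le N_\ell$. A blank has weight $1-\delta$, and $(\ell,v)$ has weight $\delta\ell_0/(\ell N_\ell)$. Let $\pi_g$ be the product of the symbol weights divided by $2|\mathcal N_0|$. Then $\sum_g\pi_g\le1$.

At step $j$, the guide computes $\bar x_j$ from the earlier selections and reads symbol $j$. If the symbol is $(\ell,v)$, it marks the dyadic cube of side $\ell$ containing $\bar x_j$ and attaches to it element $v$ of that cube's net. It then outputs $\tilde q_j=(\bar x_j,\tilde\mu(\bar x_j))$. Here $\tilde\mu$ is the function attached to the largest marked cube containing $\bar x_j$, or $\mu_0$ if there is none. Set
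\[
F_g=\exp\Big(\lambda\sum_{i}\big(R^{\mu_0}(\Omega^i)-J^{\mu_0}\big)-\lambda^2T^2p/8\Big).
\]
Its integral is at most one by Hoeffding's lemma.

\paragraph{The code of a policy.}
Given $\mu\in\Pi_s$ and its run, choose $\mu_0$ within $e(\ell_0)$ of $\mu$. Say that step $j$ has level $\ell$ if $\ell/2<r_j\le\ell$. At such a step, if its cube of side $\ell$ is unmarked, write a symbol naming an $e(\ell)$-approximation of $\mu$ on that cube. At all other steps write a blank. By Lemma \ref{lem:prec}, the run is $\delta$-greedy for this code.

At a step of level $\ell$ we have $|z^{l_j}-\tilde q_j|\ge3\ell/8$. The shell around $\tilde q_j$ between radii $\ell/4$ and $3\ell/8$ has mass $\Omega(\ell^d)$, which exceeds $\delta/n$ because $K$ is large. Thus $W_m$ contains $B(\tilde q_j,\ell/4)\cap\Z$, a set of mass $\Omega(\ell^d)$. The symbols of level $\ell$ concern distinct cubes, so no point lies in more than $3^{\dx}$ of their balls. There are consequently at most $C\Lambda/k_\ell$ such symbols.

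By \eqref{eq:local}, the non-blank symbols contribute to $\log(1/\pi_g)$ at most
\[
C\Lambda\sum_\ell\left[\frac{\log(k_\ell/\delta)}{k_\ell}+\Big(\frac{\ell^{s-1}k_\ell^{(1-s/\dx)_+}}{\delta}\Big)^{\dx/s}\right]
\le C\Lambda\left[\frac{\log(K/\delta)}{K^d}+\Big(\frac\Phi\delta\Big)^{\dx/s}\right].
\]
The second sum grows geometrically because $s>1$, and it ends at $\ell\le Cr$. The constant here does not depend on $C_1$. Since $d\ge2$, the right side is at most $\delta\Lambda$ once $C_1$ is large.

The blanks contribute at most $2\delta m$. Apply Lemma \ref{lem:occam} with $\eta=1/n$, using \eqref{eq:global} and $\log n\le C\delta p$. For all $\mu$ and both signs of $\lambda$, we get
\[
\lambda\sum_i\big(R^{\mu_0}(\Omega^i)-J^{\mu_0}\big)\le C\delta p.
\]
With Lemma \ref{lem:basic}(i), this gives $\sup_\mu|\hat J^\mu-J^\mu|\le C(r+\sqrt\delta)$ with probability at least $1-2/n$. The error never exceeds $T$, so \eqref{eq:rate} follows. \qed

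\section{Failure of the search outside the window}

We now prove (b)$\Rightarrow$(c) with two constructions. In both, $x_0=(1,\dots,1)$ and $w=(\xi,\sigma)$. Here $\xi$ is uniform on a cube $\mathcal K=[0,\rho]^{\dx}$ with $\rho\le1/4$, and $\sigma$ is an independent uniform sign. Writing $x^{(1)},u^{(1)}$ for first coordinates, the cost is
\[
c(x,u,w)=\tfrac12+\tfrac14\chi(x)\,u^{(1)}(\sigma+\varepsilon),\qquad 0<\varepsilon\le1.
\]
The function $\chi$ equals $1$ for $x^{(1)}\le3/8$, equals $0$ for $x^{(1)}\ge1/2$, and is linear in between.

The dynamics will not depend on $\sigma$ or $\varepsilon$. The state at time $1$ will be $\xi$, and every visited state will lie in $\mathcal K$ or have $x^{(1)}\ge5/8$. The same will hold for artificial states when $\max_jr_j\le\alpha$. The optimal cost is $J^*=\frac12\sum_{t<T}\gamma^t$, attained by $\mu\equiv0$.

Let $u_*=(\frac12,\dots,\frac12)$, let $e_1$ be the first unit vector of $\U$, and define
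\[
S(\mu)=\frac1p\sum_{\text{steps }(i,t)\text{ with state in }\mathcal K}\gamma^t\sigma^{l^i_t}.
\]

\begin{lemma}\label{lem:reduce}
Suppose that a random $\tilde\mu\in\Pi_s$ satisfies $\|\tilde\mu-u_*\|_\infty=o(1)$ and $\E S(\tilde\mu)\le-b$, for a constant $b>0$. If $\varepsilon=b/(4T)$, the expected regret is bounded away from zero.
\end{lemma}

\begin{proof}
Since $|S|\le T$, we have $S(\tilde\mu)\le-b/2$ with probability at least $b/(2T)$. On this event and the first event of Lemma \ref{lem:basic}(ii),
\[
\hat J^{\hat\mu}\le\hat J^{\tilde\mu}\le J^*+(S(\tilde\mu)+\varepsilon T)/8+o(1)\le J^*-b/32+o(1).
\]
The run of $\hat\mu$ must then select, at a state in $\mathcal K$, a transition with $u^{(1)}=\Omega(1)$. Hence $\hat\mu^{(1)}=\Omega(1)$ at that state. By Lipschitz continuity, the same holds on a fixed fraction of $\mathcal K$. The expected cost at time $1$ now gives $J^{\hat\mu}-J^*=\Omega(\varepsilon)$.
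\end{proof}

We will add to $u_*$ smooth bumps in the direction $\pm e_1$, with disjoint supports of width of order $\ell$. The result is in $\Pi_s$ if their height is at most a small constant times $\ell^s$.

\subsection{Too few trajectories}

\begin{lemma}\label{lem:few}
If $p=O(H)$ and $p(h\log n)^{\dx}\to0$, the search over $\Pi_s$ is inconsistent, for either order of the loops.
\end{lemma}

\begin{proof}
Take $\rho=1/4$. Let $f=\xi$ for $x^{(1)}\ge7/8$ and $f=(\frac58,\dots,\frac58)$ for $x^{(1)}\le3/4$, interpolating linearly. We work on the events of Lemma \ref{lem:basic}(ii). The steps at time $0$, at time $1$ and at later times then use three disjoint regions of the design.

If $\mu(x_0)=u_*$, time $0$ uses the $p$ nearest neighbors of $(x_0,u_*)$. Their values $\xi_1,\dots,\xi_p$ are the states at time $1$. These are i.i.d.\ uniform and independent of the design and the signs.

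Put $h'=h\log n$. With probability $1-o(1)$, no ball of radius $2h'$ contains more than $\log n$ of the $\xi_i$. All radii at time $1$ are then at most $h'$. Indeed, by induction, at most $\log n$ of the $\Omega(\log^2n)$ points of $B(q_j,h')$ are used before step $j$.

Partition $\mathcal K$ into cubes of side $\ell\asymp h^{1/s}$. Give each cube an optional bump, equal to $ae_1$ on the concentric cube of half the side, which we call its core. Here $a$ is a small constant times $h$. Call $i$ \emph{useful} if:
\begin{enumerate}
\item $\xi_i$ is the first of $\xi_1,\dots,\xi_p$ to fall in some core;
\item the nearest design points to $(\xi_i,u_*)$ and to $(\xi_i,u_*+ae_1)$ have different indices $l(i)$ and $l'(i)$;
\item no other $\xi_k$ is within $2h'$ of $\xi_i$.
\end{enumerate}
The expected number of occupied cores is $\Omega(\min(p,H))=\Omega(p)$. Given the $\xi_i$, condition 2 has probability $\Omega(1)$, since it holds when each request has a design point within $a/4$. Condition 3 fails for $O(p^2h'^{\,\dx})=o(p)$ indices in expectation. So $\Omega(p)$ indices are useful in expectation.

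For a useful $i$, no other trajectory can select $l(i)$ or $l'(i)$. Define $\tilde\mu$ by turning on the bump at $\xi_i$ exactly when $i$ is useful and $\sigma^{l(i)}=+1$. Then $l(i)$ is used exactly when its sign is $-1$. All other signs are independent of the run, and so contribute zero in expectation. Each useful index therefore contributes $-\gamma/(2p)$ to $\E S(\tilde\mu)$. The excluded events do not involve the signs and contribute $o(1)$. Apply Lemma \ref{lem:reduce}.
\end{proof}

\subsection{Too many trajectories}

\begin{lemma}\label{lem:many}
If $p\to\infty$ and $\Phi=\Omega(1)$, the search over $\Pi_s$ is inconsistent.
\end{lemma}

\begin{proof}
The hypothesis forces $s\le\dx$. Take $f=\xi$. For a small constant $\eta$, put
\[
\rho=\eta r,\qquad \ell=\eta\rho\,p^{-1/\dx}.
\]
Then $\ell^s=\eta^{2s}\Phi\,r/p$. So bumps of radius $\ell/2$ and of some height $a\asymp r/p$ are admissible. We will use them to exchange the last two transitions of many trajectories, without changing anything else.

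\paragraph{Geometry.}
For $y\in\mathcal K$, define $\lambda_y(z)=|z-(y,u_*)|+|y|$. A request $(y,u_*)$ selects the unused point minimizing $\lambda_y$. The value $\lambda_y(z)$ is nondecreasing in each coordinate of $y$. Call $z$ \emph{regular} if all its state coordinates are at least $\rho$. For regular $z$ we have $\lambda_y(z)=\lambda_0(z)$ for all $y\in\mathcal K$.

Consider the \emph{base run} of the constant policy $u_*$. Its steps at times $t\ge1$ have states in $\mathcal K$, and we call them inner steps. Let $\tau_j$ be the maximum of $\lambda_{\bar x_k}(z^{l_k})$ over inner steps $k<j$, or zero if there are none. Call an inner step $j$ a \emph{record} if $\lambda_{\bar x_j}(z^{l_j})>\tau_j$. A regular point with $\lambda_0<\tau_j$ has already been used. So, almost surely, every inner step that selects a regular point is a record.

Call a step $j$ at time $T-2$ \emph{ready} if:
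\begin{enumerate}
\item $\bar x_j\in[0,\rho/2]^{\dx}$, and $\bar x_j$ is farther than $\ell$ from every other $\xi$ selected so far;
\item $\tau_j\ge4\dx\rho$;
\item all earlier radii are at most $C_2r$.
\end{enumerate}
Readiness is determined by the earlier selections.

\paragraph{Many steps are ready records.}
The constants in this paragraph do not depend on $\eta$. With probability $1-o(1)$, the balls of radius $Cr$ around $(x_0,u_*)$ and $(0,u_*)$ each contain $m$ design points. For large $C_2$, condition 3 then always holds, and inner steps use only points with $\lambda_0\le Cr$.

The expected number of such points that are not regular is at most $Cn\rho r^{d-1}=C\eta p$. All but one of the inner steps violating condition 2 use a point with $\lambda_0<4\dx\rho$, and there are at most $C\eta^dp$ of these in expectation. By Lemma \ref{lem:basic}(iii), condition 1 has probability at least
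\[
2^{-\dx}-Cm(\ell/\rho)^{\dx}\ge2^{-\dx}-C\eta.
\]
Fix $\eta$ small. The expected number of ready records is then at least $2^{-\dx-1}p$.

\paragraph{A ready record often allows an exchange.}
Given the earlier selections, the unused design points are i.i.d.\ from $\nu$ conditioned outside the earlier balls $B(q_k,r_k)$. Conditioning further on step $j$ being a record excludes the set $\{\lambda_{\bar x_j}\le\tau_j\}$ as well. For a ready step, the total excluded mass is $o(1)$.

The shell $\{\tau_j<\lambda_{\bar x_j}\le\tau_j+a\}$ has mass $O(r^{d-1}a)=O(1/n)$. It contains the two sets
\[
E_\pm=\big\{z\text{ regular}:\ \tau_j<\lambda_0(z)<\tau_j+a,\ \ \pm(u^{(1)}-\tfrac12)>a\big\}.
\]
By condition 2 and $a=o(\rho)$, each has mass $\Omega(\rho^{d-1}a)=\Omega(1/n)$. Neither meets the excluded region: the earlier inner balls contain no regular point with $\lambda_0>\tau_j$, and the balls from time $0$ are far away. Hence, with conditional probability $\Omega(1)$, the shell contains exactly two unused points, one in $E_+$ and one in $E_-$. Call the nearer one $z^l$ and the other $z^{l'}$.

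With further probability $4^{-2\dx}$, both $\xi^l$ and $\xi^{l'}$ lie in $[3\rho/4,\rho]^{\dx}$, and so dominate $\bar x_j$ in every coordinate. By monotonicity, $z^l$ and $z^{l'}$ then remain the two nearest points from either of these states. The base run thus ends this trajectory with $l,l'$.

By Lemma \ref{lem:basic}(iii), with conditional probability at least $1-C\eta\ge1/2$, every later selected $\xi$ is farther than $\ell$ from $\bar x_j$. Call the trajectory \emph{exchangeable} when all these events occur. The expected number of exchangeable trajectories is $\Omega(p)$.

\paragraph{The policy.}
In an exchangeable trajectory, place at $\bar x_j$ a bump that moves the action by $a$ toward the side of $z^{l'}$. The distance to $z^{l'}$ falls by $a$, the distance to $z^l$ rises by $a$, and no other distance falls by more than $a$. So step $j$ now selects $l'$, and the last step selects $l$. The trajectory ends with the same set of used transitions as before.

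Each bump is centered farther than $\ell$ from every other $\xi$ selected by the base run. The bumps therefore have disjoint supports and affect no other request. Any subset of the exchanges can thus be made by a single policy in $\Pi_s$.

Let $\tilde\mu$ make an exchange exactly when $(\sigma^l,\sigma^{l'})=(+1,-1)$. The signs are independent of the base run and of exchangeability. So $\E S(u_*)=0$, and each exchangeable trajectory lowers $S$ by $(\gamma^{T-2}-\gamma^{T-1})/(2p)$ in expectation. Apply Lemma \ref{lem:reduce}.
\end{proof}

\paragraph{End of the proof of Theorem \ref{thm:main}.}
Both lemmas apply along subsequences. Suppose that (c) fails. If $p$ is bounded along a subsequence, use Lemma \ref{lem:few}. Otherwise $p\to\infty$. If $\Phi\not\to0$, use Lemma \ref{lem:many}. In the remaining case, $s>1$ and $p=O(H)$ along a subsequence. Since $H=h^{-\dx/s}$, we have $p(h\log n)^{\dx}\to0$ there, and Lemma \ref{lem:few} applies. \qed

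\section{Parameterized policies}

\subsection{Proof of Theorem \ref{thm:par}}

We may assume $p\ge N\log n$, so that $\alpha\le Cr$. Take $\delta=1/n$ and a grid of at most $(Cn^2)^N$ parameters whose policies form an $e(1)$-net. For a grid point $\theta_0$, use the guide $\tilde q_j=(\bar x_j,\mu^{\theta_0}(\bar x_j))$. By Lemma \ref{lem:prec}, every run is $\delta$-greedy for the nearest grid point.

Apply Lemma \ref{lem:occam} with equal weights, $\eta=1/n$, and the same $F_g$ as before, now with $\lambda=\pm\sqrt{N\log n/p}$. This gives
\[
\Big|\frac1p\sum_iR^{\theta_0}(\Omega^i)-J^{\theta_0}\Big|\le C\sqrt{N\log n/p}.
\]
Lemma \ref{lem:basic}(i) completes the upper bound.

The lower bound is a standard use of Fano's inequality \cite{Tsy}. Let $f\equiv x_0$, and choose $\Omega(1/\rho)$ actions $u_k$ that are $2\rho$ apart. Put $g_k(z)=(\rho-|z-(x_0,u_k)|)_+$. In system $k$, let $w$ be uniform on $[0,1]$, and let $c(z,w)$ be the $w$-quantile of the density $v\mapsto1-g_k(z)(2v-1)$ on $[0,1]$. This cost is $1$-Lipschitz in $z$ and has mean $\frac12-g_k(z)/6$.

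The batch has divergence at most $Cn\rho^{d+2}$ from the batch with $g=0$. A constant policy with regret below $\rho/6$ identifies $k$. If $\rho$ is a small multiple of $(\log n/n)^{1/(d+2)}$, identification fails with probability at least $1/2$ for some $k$. \qed

\subsection{Proof of Theorem \ref{thm:rem}}

Fix $\epsilon>0$. It suffices to show that, with probability $1-o(1)$,
\begin{equation}\label{eq:two}
\hat J^\theta\ge J^\theta_\kappa-2\epsilon\quad\text{for all }\theta,
\qquad\text{and}\qquad
\min_\theta\hat J^\theta\le\min_\theta J^\theta_\kappa+3\epsilon.
\end{equation}

\paragraph{First inequality.}
The duality formula for entropic value-at-risk \cite{AJ}, applied to the bounded variable $-R^\theta$, states that
\[
J^\theta_\kappa=\sup_{\lambda>0}\ -\frac{\kappa+\log\E e^{-\lambda R^\theta}}{\lambda}.
\]
Each function in this supremum is $C$-Lipschitz in $\theta$. So a fixed finite set of values of $\lambda$ attains it within $\epsilon$ for all $\theta$.

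Take $\delta=\eta=1/\log n$, and note that $\alpha\le h\log n$. A grid of $n^{N/d}(\log n)^{O(1)}$ parameters gives an $e(h\log n)$-net of policies. Use their guides, with equal weights and
\[
F_g=\prod_i\frac{e^{-\lambda R^{\theta_0}(\Omega^i)}}{\E e^{-\lambda R^{\theta_0}}}.
\]
Lemmas \ref{lem:occam} and \ref{lem:prec} give $\log F_g\le(N/d)\log n+O(\log\log n)=p(\kappa+o(1))$ for every run and its nearest grid point. Rearranging and applying Lemma \ref{lem:basic}(i) proves the first part of \eqref{eq:two}.

\paragraph{Second inequality.}
Let $\theta_*$ minimize $J_\kappa$. Choose a law $Q$ with divergence strictly below $\kappa$ and $\E_QR^{\theta_*}<J^{\theta_*}_\kappa+\epsilon$. It is obtained by mixing a near-minimizer with $p_{\mathcal W}^{\otimes T}$.

Let $\mathcal G$ be the set of $\omega$ for which the trajectory of $\theta_*$ has $\phi(x_t)\ge2\phi_0$ for all $t<T$. By (A4), $Q(\mathcal G)\to1$ as $\phi_0\downarrow0$. For small $\phi_0$ we may therefore condition $Q$ on $\mathcal G$ and keep both strict inequalities. By a change of measure and the law of large numbers under $Q$, $p$ independent draws from $p_{\mathcal W}^{\otimes T}$ satisfy
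\begin{equation}\label{eq:lucky}
\Omega^i\in\mathcal G\ \text{ for all }i,\qquad\frac1p\sum_iR^{\theta_*}(\Omega^i)\le J^{\theta_*}_\kappa+2\epsilon
\end{equation}
with probability at least $n^{-N/d+b}$, for some $b>0$.

Take a grid of spacing $h\log^2n$ in a small fixed neighborhood of $\theta_*$. For $\theta$ in the grid, let $\mathcal E_\theta$ be the event that its run satisfies \eqref{eq:lucky} and has all radii at most $h\log n$. On this event, Lemma \ref{lem:basic}(i) gives $\hat J^\theta\le J^{\theta_*}_\kappa+3\epsilon$. It also shows that all the balls $B(q_j,r_j)\cap\Z$ lie in the tube
\[
\mathcal T_\theta=\{(x,u):\ \phi(x)\ge\phi_0,\ |u-\mu^\theta(x)|\le Ch\log n\}.
\]
Consequently $\mathcal E_\theta$ holds for the full batch if and only if it holds for the batch restricted to $\mathcal T_\theta$.

By (A4), the tubes are disjoint. Their total mass is $q=O((h\log^2n)^{-N}(h\log n)^{\du})$, which is $o(1)$ because $N\le\du$. The laws Binomial$(n,q)$ and Poisson$(nq)$ are within $q$ in total variation \cite{BH}. We may thus replace the batch size by an independent Poisson$(n)$ variable.

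The events $\mathcal E_\theta$ are now independent. By Lemma \ref{lem:basic}(ii)--(iii), which hold for a Poisson batch with the same proofs, each has probability at least $n^{-N/d+b}-e^{-\Omega(\log^2n)}$. There are $\Omega(n^{N/d}/\log^{2N}n)$ of them, so one occurs with probability $1-o(1)$. \qed

\section{Proof of Theorem \ref{thm:bfs}}

The negative statement is Lemma \ref{lem:few} with $s=1$. For the positive one, define $V_T^\mu=0$ and
\[
Q^\mu_t(z)=\E\big[c(z,w)+\gamma V^\mu_{t+1}(f(z,w))\big],\qquad V^\mu_t(x)=Q^\mu_t(x,\mu(x)).
\]
These functions are $C$-Lipschitz in their argument and in $\mu$. Put $\zeta^\mu_t(l)=c^l+\gamma V^\mu_{t+1}(y^l)-Q^\mu_t(z^l)$, and let $I_t$ be the set of indices used at time $t$. Telescoping along each trajectory gives
\[
\hat J^\mu-J^\mu=\frac1p\sum_{t<T}\gamma^t\sum_{l\in I_t}\zeta^\mu_t(l)+O(\alpha).
\]
In the definition of $\zeta$, we may replace $\mu$ by a member of a finite $\epsilon$-net of $\Pi_1$, at a cost $C\epsilon$.

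In breadth-first order, $I_t$ is the difference of two initial segments of $l_1,\dots,l_m$. It therefore suffices to consider one fixed bounded array $\zeta(l)$, independent and centered given the design. We show that $\sum_{j\le k}\zeta(l_j)=o(p)$, uniformly over $\mu$ and $k$, with probability $1-o(1)$.

Choose $1/d<b_1<b_2<1/\du$, and put $\rho=h(\log n)^{b_2}$. Partition $\Z$ into cubes of side $\ell\asymp h(\log n)^{b_1}$. We have $n\ell^d\gg\log n$. So with probability $1-o(1)$, every cube $A$ contains $(1+o(1))n\nu(A)$ design points, and the sum of $\zeta$ over them is $o(n\nu(A))$. The rest of the argument is deterministic.

After $k$ steps, the used points lie in the closed balls $B(q_j,r_j)$, $j\le k$, and include all design points in their interiors. The balls with $r_j<\rho$ lie within $\rho$ of the graph of $\mu$. The cubes meeting them hold $O(n\rho^{\du})=o(p)$ points.

For the balls with $r_j\ge\rho$, put $V^\pm=\bigcup_jB(q_j,r_j\pm2d\ell)\subset\mathbb R^d$. All design points in cubes meeting $V^-$ are used, so $\vol(V^-\cap\Z)\le Cm/n$. Each ball has a fixed fraction of its volume in $\Z$. Vitali's covering lemma therefore gives $\vol(V^-)\le Cm/n$.

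We compare $V^+$ with $V^-$ by a classical star-shapedness argument. Assign each $z\in\mathbb R^d$ to the first of these balls that minimizes $|z-q_j|-r_j$. The cell of ball $j$ is star-shaped about $q_j$. Contracting about $q_j$ by the factor $(r_j-2d\ell)/(r_j+2d\ell)$ thus maps its part of $V^+$ into its part of $V^-$. Since $\ell=o(\rho)$, we obtain $\vol(V^+\setminus V^-)=o(m/n)$.

A cube that meets one of these balls but not $V^-$ lies in $V^+\setminus V^-$. Such cubes hold $o(m)$ points. So, apart from $o(p)$ points, the used set consists of whole cubes holding at most $m$ points in total. The sum of $\zeta$ over it is $o(p)$, as required. \qed

\end{document}
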